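# How Much Faster Is SGD with Conditioning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonen and Shalev-Shwartz train a $p\times n$ weight matrix by SGD conditioned with the square root of the input correlation matrix. By comparing upper bounds, they predict a speedup of up to $\min\{n,p\}$. We ask how much of this speedup is out of reach for *every* method that forms linear combinations of gradients, such as momentum, L-BFGS and full-matrix AdaGrad. We determine the worst-case iteration complexity of this class up to universal constants, for all dimensions and accuracies. When $p$ and the number of iterations are at least $n$, we also determine its minimax error for every individual correlation matrix. Under uniform sampling, no such method improves on vanilla SGD, and the predicted speedup is attained. If the method may choose its examples, the largest speedup is $\Theta(\min\{n,\sqrt p\})$, and it disappears after $pn$ iterations. We also show that full-matrix AdaGrad with importance sampling is always within a factor $O(\sqrt p)$ of the guarantee for conditioning.

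## 1 Introduction

Our object of study is the problem

$$\min_{W\in\mathbb R^{p\times n}} L(W):=\frac1m\sum_{i=1}^m \ell_i(Wx_i),\tag{1}$$

where each $\ell_i:\mathbb R^p\to\mathbb R$ is convex and $\rho$-Lipschitz, and some minimizer $W^\star$ has spectral norm at most $\sigma$. By rescaling we take $\sigma=\rho=1$. For other values, multiply all errors by $\sigma\rho$. Write $C=\frac1m\sum_i x_ix_i^\top$ and $\tau=\operatorname{tr}(C^{1/2})$.

Conditioned SGD [1] starts at zero, draws $i$ uniformly, and updates

$$W_{t+1}=W_t-\eta\,\nabla\ell_i(W_tx_i)\,(C^{-1/2}x_i)^\top .$$

Its average iterate has expected error at most $\tau/\sqrt T$ [1, Theorem 1]. It therefore reaches error $\epsilon$ within

$$N:=(\tau/\epsilon)^2$$

iterations. The standard bound for vanilla SGD is larger by the factor $\min\{n,p\}\operatorname{tr}(C)/\tau^2$.

A ratio of upper bounds does not show that conditioning is needed. Better step sizes, momentum or a quasi-Newton correction might yield the same gain. All these devices keep the iterate in the linear span of the observed gradients, whereas multiplying by $C^{-1/2}$ on the right generally leaves it. Call an algorithm a *span method* if its output lies in that span. How many iterations does the best span method need?

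Here is a problem on which it needs many. Let $p=k^2$ with $k$ a power of two, and let $(1,h_1),\dots,(1,h_k)$ be the rows of a Hadamard matrix. For each $c\in[p]$ and $j\in[k]$, take the input $x=(e_c,h_j)$ and the loss $a\mapsto|a_c-1|$. The matrix $W^\star=[I\ \ 0]$ has zero loss, and $C=\operatorname{diag}(I_p/p,\ I_{k-1})$. Hence $\tau<2\sqrt p$, and conditioned SGD reaches error $1/2$ in $16p$ iterations. Each iteration takes time $O(np)$, as for vanilla SGD.

On the other hand, the gradient directions $e_cx^\top$ of the $p^{3/2}$ examples are mutually orthogonal. A span method therefore has loss $1$ on every example it has not visited, and needs $p^{3/2}/2$ iterations.

This gap is $\sqrt p$, while the upper bounds suggest that $p$ is possible. We show that $\sqrt p$ is the true worst case if the span method may choose its examples, and that $p$ is the true worst case if it must sample them uniformly. More precisely, let $d=\min\{n,p,N\}$. The worst-case number of iterations of the best span method is

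$$\Theta\big(N+\min\{Nd,\sqrt{pNd}\}\big)\ \text{ with chosen examples},\qquad \Theta(Nd)\ \text{ with uniform sampling}.$$

For a square matrix ($p=n$), the counts are as follows, up to constants.

| Accuracy regime | Conditioned SGD | Best span method | Best span method, uniform sampling |
|---|---|---|---|
| $1\le N\le\sqrt n$ | $N$ | $N^2$ | $N^2$ |
| $\sqrt n\le N\le n$ | $N$ | $\sqrt n\,N$ | $N^2$ |
| $n\le N\le n^2$ | $N$ | $n\sqrt N$ | $nN$ |
| $N\ge n^2$ | $N$ | $N$ | $nN$ |

Behind the table is a formula for the minimax error at each fixed $C$ (Theorem 2). Its upper bound comes from simulating the conditioner inside the span. The simulation pays only for the part of each gradient that is orthogonal to all earlier ones. Under a suitable sampling distribution, these parts have total squared norm at most $p\tau^2$, however long the algorithm runs.

After reviewing earlier work, we derive the matching bounds in Section 2. Section 3 treats AdaGrad and discusses the scope of the results. All proofs appear in Appendix A.

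### 1.1 Related work

Lower bounds for algorithms that combine examples linearly were developed by Warmuth and Vishwanathan [2]. The example above consists of $p$ copies of their Hadamard problem with shared nuisance features. Related bounds for rotation-invariant learners appear in [3, 4, 5]. Those results concern scalar outputs and sparse targets, and the faster algorithm exploits a preferred basis. Conditioned SGD has no preferred basis, since it commutes with rotations of both inputs and outputs.

Levy and Duchi [6] characterize geometries in which diagonally scaled gradient methods are optimal, and show that unscaled gradient descent can be polynomially worse. For least squares, [7] proves lower bounds for momentum methods with a fixed conditioner that is a low-rank perturbation of a scalar matrix. These separations concern prescribed update rules. Ours allow arbitrary coefficients, computed from all the inputs and all the losses seen so far.

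Shampoo [8] and its one-sided variants [9, 10] learn matrix conditioners from gradients, and Sketchy [11] compresses them. The theoretical advantage over full-matrix AdaGrad [12] reported in [1] and [9] is a comparison of upper bounds. We know of no earlier separation of conditioned SGD from all span methods, and of no earlier span method with the guarantee of Theorem 1.

We borrow several tools. Importance sampling for SGD is studied in [13], and is combined with preconditioning in [14]. Our analysis of AdaGrad starts from the regret inequality of [12]. We keep its dependence on the comparator, in the spirit of [15], and use the Kronecker domination of [8, Lemma 9]. Lemma 4 is a standard random-sign argument, of the kind used in [6]. The grouping of eigenvalues in Lemma 5 is suggested by Montgomery-Smith's partition formula for the $K$-functional between $\ell_1$ and $\ell_2$ [16].

## 2 Conditioning and Span Methods

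A *method* is given $T$ and all the inputs $x_1,\dots,x_m$. In round $t\le T$ it picks an index $i_t$, possibly at random and adaptively, and learns the entire function $\ell_{i_t}$. It is a *span method* if its output satisfies

$$\hat W\in\operatorname{span}\{g\,x_{i_t}^\top:\ t\le T,\ g\in\partial\ell_{i_t}(a),\ a\in\mathbb R^p\}.$$

It is *uniform* if every $i_t$ is uniformly distributed on $[m]$.

When started at zero, the following are span methods:

- SGD with any step sizes, momentum, weight decay or averaging;
- Euclidean proximal steps on the losses, and SVRG;
- BFGS and L-BFGS with a scalar initial matrix;
- full-matrix AdaGrad and damped Newton steps;
- exact Frobenius-regularized minimization over the visited examples.

The generous definition strengthens the lower bounds. Our algorithms use only one subgradient per round, evaluated at a point in the span of the earlier subgradients.

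Let $\mathcal E_{\rm span}(C,p,T)$ be the infimum over span methods of the largest value of $\mathbb E[L(\hat W)-L(W^\star)]$ over all problems (1), of any size $m$, with correlation matrix $C$. Define $\mathcal E_{\rm unif}(C,p,T)$ in the same way for uniform span methods.

By restricting to the range of $C$, we assume that its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n>0$. Set $\lambda_j=0$ for $j>n$. Let $P_k$ project onto the first $k$ eigenvectors, and put

$$\tau_k=\sum_{j\le k}\sqrt{\lambda_j},\qquad R_k=\sum_{j>k}\lambda_j .$$

Our rates are expressed through

$$\theta_k=\sqrt{\frac{R_k}{T}}+\frac{\sqrt p\,\tau_k}{T},\qquad \theta_\star=\min_{k\ge0}\theta_k,\qquad \Phi(\theta)=\Big(\sum_{j=1}^n\min\{\lambda_j,\theta^2\}\Big)^{1/2}.$$

We begin with vanilla SGD. Its usual bound improves if the comparator is truncated.

**Lemma 1.** *For $0\le r\le n$, the matrix $U=W^\star P_r$ satisfies*

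$$L(U)-L(W^\star)\le\sqrt{R_r}\le\frac{\tau}{\sqrt{r+1}},\qquad \|U\|_F^2\le\min\{r,p\},\qquad \operatorname{tr}(UC^{1/2}U^\top)\le\tau .$$

*Averaged vanilla SGD with a suitable constant step size has expected error at most $\theta_0\sqrt{\min\{r,p\}}+\sqrt{R_r}$. In particular, $\mathcal E_{\rm unif}\le\sqrt2\,\Phi(\theta_0)$.*

### 2.1 Conditioning inside the span via projection

We now show how to replace $\theta_0$ by any $\theta_k$. For $1\le k\le n$, define

$$\zeta_i=\frac{x_i^\top P_kC^{-1/2}x_i}{\tau_k},\qquad q_i=\frac{1+\zeta_i}{2m},\qquad \tilde x_i=\frac{x_i}{mq_i}.\tag{2}$$

For $k=0$, take $\zeta_i=1$.

**Lemma 2.** *The vector $q$ is a probability distribution, $\mathbb E_{i\sim q}[\tilde x_i\tilde x_i^\top]\preceq2C$, and $\tilde x_i^\top P_kC^{-1/2}\tilde x_i\le\tau_k$ for every $i$.*

The next lemma limits how much of a sequence of gradients can point in new directions.

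**Lemma 3.** *Let $G_t=g_t\tilde x_{i_t}^\top$, where $i_t\sim q$ and the $g_t$ are arbitrary random vectors of norm at most one. Let $G_t^\perp$ be the component of $G_t$ orthogonal to $G_1,\dots,G_{t-1}$ in the Frobenius inner product. Then*

$$\Big(\mathbb E\sum_{t=1}^T\|G_t^\perp\|_F^2\Big)^{1/2}\le\sqrt p\,\tau_k+\sqrt{2TR_k}\le\sqrt2\,T\theta_k .$$

Algorithm 1 maintains an auxiliary conditioned iterate $V_t$ and queries its projection onto the current span. It updates $V_t$ using only the part of the new gradient that was already in the span. A projection is self-adjoint, so the linearized losses of the two sequences agree exactly.

---

**Algorithm 1: Conditioning inside the span**

**Parameters:** $0\le k\le n$ and $1\le r\le n$.

Set $\bar r=\min\{r,p\}$, $\ A=\sqrt T\,C^{1/2}+(T\theta_k/\sqrt{\bar r})\,I$, and $V_1=0$.

For $t=1,\dots,T$:

1. Let $\Pi_t$ be the orthogonal projection onto $\operatorname{span}\{G_1,\dots,G_{t-1}\}$, and set $W_t=\Pi_t(V_t)$.
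2. Draw $i_t\sim q$ as in (2), and set $G_t=\nabla\ell_{i_t}(W_tx_{i_t})\,\tilde x_{i_t}^\top$.
3. Set $V_{t+1}=V_t-\frac12\,\Pi_t(G_t)\,A^{-1}$.

**Output:** $\bar W=\frac1T\sum_tW_t$.

---

**Theorem 1.** *For all $n,p,T$, Algorithm 1 is a span method, and*

$$\mathbb E[L(\bar W)-L(W^\star)]\le\frac{2\tau}{\sqrt T}+4\theta_k\sqrt{\min\{r,p\}}+\sqrt{R_r}.$$

*Consequently, $\mathcal E_{\rm span}\le2\tau/\sqrt T+5\Phi(\theta_\star)$.*

Taking $k=r=n$ gives error at most $6\tau/\sqrt T$ whenever $T\ge p\min\{n,p\}$. From that point on, a span method matches the guarantee of conditioned SGD up to a constant.

### 2.2 A matching lower bound for every spectrum

No method can avoid the first term of Theorem 1.

**Lemma 4.** *Let $p,T\ge n$. Every method has expected error at least $\tau/(9\sqrt T)$ on some problem with correlation matrix $C$.*

The remaining error is caused by the span. To see the mechanism, consider the function

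$$|w_1+w_0-1|+|w_0| .$$

Suppose the first term comes from common examples and the second from a rare one. Until the rare example is found, the span is the line $w_0=w_1$, on which the function is at least $1/2$. Conditioned SGD need not find the rare example. If the feature multiplying $w_0$ has large variance, the conditioner keeps $w_0$ small anyway.

The proof of the next lemma places many such functions in orthogonal parts of the weight matrix. It splits each rare term into many orthogonal pieces, and arranges the pieces to fit the prescribed $C$.

**Lemma 5.** *Let $p,T\ge n$, and put $M(\theta)=\sum_{j\text{ even}}\min\{\lambda_j,\theta^2\}$. Then*

$$\mathcal E_{\rm unif}\ge\frac{\sqrt{M(\theta_0)}}{800},\qquad \mathcal E_{\rm span}\ge\frac{\sqrt{M(\theta_\star)}}{800}.$$

Together with the upper bounds, these two lemmas give our main result.

**Theorem 2.** *For every $C$ and all $p,T\ge n$,*

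$$\mathcal E_{\rm unif}(C,p,T)=\Theta\big(\Phi(\theta_0)\big),\qquad \mathcal E_{\rm span}(C,p,T)=\Theta\Big(\frac{\tau}{\sqrt T}+\Phi(\theta_\star)\Big),$$

*with universal constants. Vanilla SGD attains the first rate. The lower bounds use only losses of the form $|\langle h,a\rangle-y|$ with $\|h\|\le1$.*

If $T\ge\operatorname{tr}(C)/\lambda_n$, then $\Phi(\theta_0)=\sqrt{n\operatorname{tr}(C)/T}$. In this range, the ratio $n\operatorname{tr}(C)/\tau^2$ predicted in [1] is the true minimax speedup over all uniform span methods, for every $C$.

The second rate has an interpretation in terms of sketching. The rank-$k$ conditioner of [1, Theorem 3] pays $\sqrt{(n-k)R_k/T}$ for the eigenvalues it leaves untreated. Essentially the same term occurs in $\sqrt n\,\theta_k$. The other term, $\sqrt{np}\,\tau_k/T$, is the cost of treating the top $k$ directions from inside the span.

For example, let $p=n$, $\lambda_j=j^{-2}$ and $\epsilon=n^{-1/2}$. Conditioned SGD needs $O(n\log^2n)$ iterations. The best span method needs $\Theta(n^{3/2}\log n)$, and the best uniform one needs $\Theta(n^2)$.

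### 2.3 The largest possible speedup

We next take the worst case over the spectrum. This requires no relation between $n$, $p$ and $T$.

**Theorem 3.** *Let $n,p\ge1$ and $0<\epsilon\le\tau$. Put $N=(\tau/\epsilon)^2$ and $d=\min\{n,p,N\}$. The least $T\ge1$ for which a span method has expected error at most $\epsilon$ on all problems with $\operatorname{tr}(C^{1/2})\le\tau$ is*

$$\Theta\big(N+\min\{Nd,\sqrt{pNd}\}\big).$$

*For uniform span methods it is $\Theta(Nd)$. The largest ratios of these quantities to $N$ are $\Theta(\min\{n,\sqrt p\})$ and $\Theta(\min\{n,p\})$, respectively. Both are attained at $N=\min\{n,p\}$.*

Since $d\le N$, conditioning improves the iteration bound at most quadratically. When $n\ge N$ and $p\ge N^2$, it achieves this quadratic improvement over every span method.

## 3 Consequences for AdaGrad

Algorithm 1 uses the matrix structure of $W$ to choose its coefficients. The worst-case factor $\sqrt p$ can also be attained by a familiar update that treats $W$ as a flat vector.

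Draw $i_t$ according to (2) with $k=n$, and let $\gamma_t=\operatorname{vec}(\nabla\ell_{i_t}(W_tx_{i_t})\tilde x_{i_t}^\top)$. Full-matrix AdaGrad, in dual averaging form, starts at $W_1=0$ and sets

$$\operatorname{vec}(W_{t+1})=-\eta\Big(\delta I+\sum_{s\le t}\gamma_s\gamma_s^\top\Big)^{-1/2}\sum_{s\le t}\gamma_s .$$

**Theorem 4.** *For all $n,p,T$, with $\eta=p^{-1/4}$ and $\delta=p\tau^2/T$, the average iterate satisfies*

$$\mathbb E[L(\bar W)-L(W^\star)]\le\frac{4p^{1/4}\tau}{\sqrt T}.$$

Thus $\lceil16\sqrt p\,N\rceil$ iterations suffice, although the comparison in [1] allows a gap of $p$. By Theorem 3, this version of AdaGrad is an optimal span method, up to constants, whenever $\sqrt p\le N\le\min\{n,p\}$. If $x_i^\top C^{-1/2}x_i$ is the same for all $i$, as in the Hadamard example, its sampling distribution is uniform.

The results have the following limits.

- They count iterations. The steps of Algorithm 1 and of full-matrix AdaGrad cost much more than those of conditioned SGD.
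- The lower bounds are worst-case statements about nonsmooth losses and data sets of size $\Theta(T)$. They make no claim about a fixed smooth loss, such as the logistic loss.
- The stronger lower bound for uniform sampling relies on rare inputs of large norm.
- Adam, diagonal AdaGrad, Shampoo and projection onto the spectral norm ball all leave the span, and are not covered.

## A Proofs Deferred from the Text

For $B\succ0$, write $\|G\|_B^2=\operatorname{tr}(GBG^\top)$. Suppose $V_1=0$ and $V_{t+1}=V_t-\eta D_tA^{-1}$, for arbitrary matrices $D_t$. Expanding $\|V_{t+1}-U\|_A^2$ and summing over $t$ gives the standard inequality

$$\sum_t\langle D_t,V_t-U\rangle\le\frac{\|U\|_A^2}{2\eta}+\frac\eta2\sum_t\|D_t\|_{A^{-1}}^2 .\tag{3}$$

If $G_t$ is a conditionally unbiased subgradient of $L$ at $W_t$, then convexity gives, for every fixed $U$,

$$\mathbb E[L(\bar W)-L(U)]\le\frac1T\,\mathbb E\sum_t\langle G_t,W_t-U\rangle .\tag{4}$$

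**Proof (of Lemma 1).** By the Lipschitz property,

$$L(U)-L(W^\star)\le\frac1m\sum_i\|(I-P_r)x_i\|\le\sqrt{R_r}.$$

Also, $R_r\le\tau\sqrt{\lambda_{r+1}}\le\tau^2/(r+1)$. The other two bounds hold because $U^\top U\preceq I$ and $\operatorname{rank}U\le\min\{r,p\}$.

For vanilla SGD, apply (3) and (4) with $A=I$ and $\eta^2=\min\{r,p\}/(T\operatorname{tr}C)$. When $r=0$, the output is $0=U$ and the bound is immediate. Finally, take $r=|\{j:\lambda_j\ge\theta_0^2\}|$, so that $\Phi(\theta_0)^2=r\theta_0^2+R_r$. ∎

**Proof (of Lemma 2).** The case $k=0$ is immediate. For $k\ge1$, the $\zeta_i$ are nonnegative with mean $\operatorname{tr}(P_kC^{1/2})/\tau_k=1$, so $q$ is a distribution. Moreover,

$$\mathbb E[\tilde x_i\tilde x_i^\top]=\frac1m\sum_i\frac{2x_ix_i^\top}{1+\zeta_i}\preceq2C,\qquad \tilde x_i^\top P_kC^{-1/2}\tilde x_i=\frac{4\zeta_i}{(1+\zeta_i)^2}\,\tau_k\le\tau_k .\qquad∎$$

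**Proof (of Lemma 3).** Let $O_t=G_t^\perp/\|G_t^\perp\|_F$, with $O_t=0$ if $G_t^\perp=0$. By Lemma 2,

$$\begin{aligned}\|G_t^\perp\|_F=\langle G_t,O_t\rangle&=\langle G_tP_kC^{-1/4},\,O_tP_kC^{1/4}\rangle+\langle G_t(I-P_k),O_t\rangle\\&\le\sqrt{\tau_k}\,\|O_tP_kC^{1/4}\|_F+\|(I-P_k)\tilde x_{i_t}\| .\end{aligned}$$

The map $O\mapsto OP_kC^{1/2}$ is a positive semidefinite operator on $\mathbb R^{p\times n}$ with trace $p\tau_k$. Since the nonzero $O_t$ are orthonormal,

$$\sum_t\|O_tP_kC^{1/4}\|_F^2\le p\tau_k .$$

Lemma 2 also gives $\mathbb E\|(I-P_k)\tilde x_{i_t}\|^2\le2R_k$. Minkowski's inequality completes the proof. ∎

**Proof (of Theorem 1).** Each $W_t$ lies in the span of the earlier gradients, so the algorithm is a span method. Write $G_t^\parallel=\Pi_t(G_t)=G_t-G_t^\perp$ and $\theta=\theta_k$. Since $\langle G_t,W_t\rangle=\langle G_t^\parallel,V_t\rangle$, for $U=W^\star P_r$ we have

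$$\sum_t\langle G_t,W_t-U\rangle=\sum_t\langle G_t^\parallel,V_t-U\rangle-\Big\langle\sum_tG_t^\perp,U\Big\rangle .$$

Bound the first sum by (3) with $\eta=1/2$, using $\|G_t^\parallel\|_{A^{-1}}^2\le2\|G_t\|_{A^{-1}}^2+2\|G_t^\perp\|_{A^{-1}}^2$. For the last term, use the mutual orthogonality of the $G_t^\perp$. This gives

$$\sum_t\langle G_t,W_t-U\rangle\le\|U\|_A^2+\frac12\sum_t\|G_t\|_{A^{-1}}^2+\frac12\sum_t\|G_t^\perp\|_{A^{-1}}^2+\sqrt{\bar r}\,\Big(\sum_t\|G_t^\perp\|_F^2\Big)^{1/2}.$$

We bound the expectations of the four terms in order.

- By Lemma 1, the first is at most $\sqrt T\tau+T\theta\sqrt{\bar r}$.
- By Lemma 2 and $A\succeq\sqrt TC^{1/2}$, the second is at most $\sqrt T\tau$.
- By Lemma 3 and $A\succeq(T\theta/\sqrt{\bar r})I$, the third is at most $T\theta\sqrt{\bar r}$.
- By Lemma 3 and Jensen's inequality, the fourth is at most $\sqrt2\,T\theta\sqrt{\bar r}$.

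The gradients $G_t$ are unbiased by (2), so (4) and Lemma 1 give the first claim.

For the second claim, choose $k$ with $\theta_k=\theta_\star$, and let $r=|\{j:\lambda_j\ge\theta_\star^2\}|$. Then $4\theta_\star\sqrt r+\sqrt{R_r}\le5\Phi(\theta_\star)$. If $r=0$, output zero instead, which has error at most $\sqrt{R_0}=\Phi(\theta_\star)$. ∎

In the next two proofs we work in an eigenbasis of $C$. Each constructs a random problem with fixed inputs. A lower bound on the average error then holds for at least one realization.

**Proof (of Lemma 4).** Let $\omega_j=\sqrt{\lambda_j}/\tau$, $m_j=\lceil8T\omega_j\rceil$ and $m=\sum_jm_j\le9T$. Put $\xi_j=\sqrt{m\lambda_j/m_j}$. Group $j$ consists of $m_j$ examples with input $\xi_je_j$ and loss $|a_j-y\xi_j|$, each with its own independent uniform sign $y$. The correlation matrix is $C$.

Let $S_j$ be the sum of the signs in group $j$. The diagonal matrix with entries $\operatorname{sign}(S_j)$ minimizes $L$. If $w_j$ denotes $\hat W_{jj}$ clipped to $[-1,1]$, then $|\hat W_{jj}-y|\ge1-yw_j$. Hence

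$$L(\hat W)-L(W^\star)\ge\frac1m\sum_j\xi_j\big(|S_j|-S_jw_j\big).$$

Khintchine's inequality gives $\mathbb E|S_j|\ge\sqrt{m_j/2}$.

Let $t_j$ be the number of signs revealed in group $j$, and let $S_j'$ be their sum. Unrevealed signs are conditionally uniform. Therefore $\mathbb E[S_jw_j]=\mathbb E[S_j'w_j]$ and $\mathbb E[S_j'^2]=\mathbb Et_j$, so $\mathbb E[S_jw_j]\le\sqrt{\mathbb Et_j}$. Using $\sum_jt_j\le T$ and Cauchy–Schwarz, the expected error is at least

$$\frac{\tau}{\sqrt m}\Big(\frac1{\sqrt2}-\sum_j\sqrt{\frac{\omega_j\,\mathbb Et_j}{8T}}\Big)\ge\frac{\tau}{\sqrt{8m}}\ge\frac{\tau}{9\sqrt T}.\qquad∎$$

**Proof (of Lemma 5).** Assume $n\ge2$, since otherwise $M(\theta)=0$. We prove both bounds with one construction. Put $\bar p=\min\{p,T\}\ge n$.

- In the *uniform case*, let $\theta=\theta_0$ and $K=1$.
- In the *general case*, let $\theta=\theta_\star$ and $K=\lceil T/\bar p\rceil$.

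In both cases $K\bar p\le2T$. Call the even indices $s\le n$ *signals*, and set

$$\mu_s=\min\{\lambda_s,\theta^2\},\qquad M=\sum_s\mu_s\le n\theta^2/2,\qquad w_s=\mu_s/M .$$

*Step 1: grouping the odd coordinates.* For $b\in[K]$, define the bin $J_b=\{j\le n:\ j\equiv2b-1\pmod{2K}\}$. Let $\Lambda_b=\sum_{j\in J_b}\lambda_j$ and $Z=\sum_b\sqrt{\Lambda_b}$. We claim that

$$KT\theta^2\le18Z^2.\tag{5}$$

If $K=1$, then $T\theta^2\le\operatorname{tr}C\le2Z^2$.

If $K>1$, we are in the general case and $p=\bar p\le2T/K$. Monotonicity of the eigenvalues gives

$$\Lambda_b\ge\lambda_{2b-1},\qquad \Lambda_b\ge\sum_{l\ge1}\lambda_{2Kl}\ge\frac{R_{2K}}{2K}.$$

These imply $\tau_{2K}\le2Z$ and $R_{2K}\le2Z^2/K$. Thus $\theta\le\theta_{2K}\le3\sqrt2\,Z/\sqrt{KT}$, which proves (5).

Keep only the bins with $\sqrt{\Lambda_b}\ge Z/(2K)$. They account for at least half of $Z$. Let $(\omega_b)$ be the probability distribution on the kept bins proportional to $\sqrt{\Lambda_b}$.

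Within each kept bin, keep only the coordinates with $\lambda_j\ge\Lambda_b/(2|J_b|)$. They account for at least half of $\Lambda_b$. Let $(\nu_j)$ be the probability distribution on the kept coordinates of that bin proportional to $\lambda_j$.

From now on, $j$ denotes a kept coordinate and $b$ denotes its bin. By construction,

$$\frac1{2K}\le\omega_b\le\frac{2\sqrt{\Lambda_b}}Z,\qquad \frac1{2|J_b|}\le\nu_j\le\frac{2\lambda_j}{\Lambda_b}.$$

Together with (5), this yields

$$KT\theta^2\omega_b^2\nu_j\le144\lambda_j,\qquad T\theta^2\omega_b\nu_j\le288\lambda_j.\tag{6}$$

*Step 2: pairing signals with odd coordinates.* For each kept bin, partition $[0,1]$ twice: into intervals of lengths $w_s$, and into intervals of lengths $\nu_j$. Let $o_{sj}$ be the length of the overlap of intervals $s$ and $j$.

For each pair with $o_{sj}>0$, create $n_{sj}=\lceil\bar p\,o_{sj}/2\rceil$ objects, called *cells*. Give each such cell $c$ the weight $\pi_c=\omega_bo_{sj}/n_{sj}$, and write $c\sim s$ and $c\sim j$. Then

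$$\sum_{c\sim s}\pi_c=w_s,\qquad \sum_{c\sim j}\pi_c=\omega_b\nu_j,\qquad \pi_c\le\frac{2\omega_b}{\bar p}.\tag{7}$$

In particular, $\pi$ is a probability distribution on the cells.

Bin $b$ has at most $n/2+|J_b|$ overlapping pairs, and hence at most $\bar p+|J_b|$ cells. The total number of cells is therefore at most $K\bar p+n\le3T$.

Let $\deg(s)=|\{j:o_{sj}>0\}|$. Interval $s$ overlaps at most $2+2|J_b|w_s$ intervals of bin $b$, so $\deg(s)\le2K+2nw_s$. It follows that

$$M\deg(s)\le Kn\theta^2+2n\theta^2\le4T\theta^2.\tag{8}$$

Choose mutually orthogonal subspaces $Y_s\subseteq\mathbb R^p$ of dimensions $\lceil\bar pw_s/2\rceil$. This is possible because the dimensions sum to at most $\bar p/2+n/2\le p$. Fix a unit vector $g_s\in Y_s$.

For each pair $(s,j)$, assign to its cells orthonormal vectors $h_c\in Y_s$ whose sum is $\sqrt{n_{sj}}\,g_s$. Such vectors exist: since $n_{sj}\le\dim Y_s$, we can take any orthonormal family of that size and apply a suitable orthogonal map of $Y_s$.

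For a cell $c$ of the pair $(s,j)$, and for each signal $s$, define

$$E_c=h_ce_j^\top,\qquad z_c=\sqrt{\pi_c/w_s},\qquad v_s=\sum_j\sqrt{\omega_bo_{sj}/w_s}\;e_j .$$

The matrices $E_c$ are orthonormal and are supported on odd columns. They satisfy

$$\sum_{c\sim s}z_c^2=1,\qquad \sum_{c\sim s}z_cE_c=g_sv_s^\top.\tag{9}$$

*Step 3: the data set.* Let $m=10T$, $\kappa=1/200$ and $\epsilon_0=\kappa\sqrt M$. We include two kinds of examples.

- For each signal $s$, take $m_s=\lceil Tw_s\rceil$ copies of the input $\beta_s(e_s+v_s)$ with loss $|\langle g_s,a\rangle-\beta_s|$, where $\beta_s=m\epsilon_0w_s/m_s$.
- For each cell $c$ of a pair $(s,j)$, take $m_c$ copies of the input $\xi_ce_j$, where $\xi_c=m\epsilon_0w_sz_c=m\kappa\sqrt{\mu_s\pi_c}$. Here $m_c=1$ in the uniform case and $m_c=\lceil4T\pi_c\rceil$ in the general case. One copy, chosen uniformly and independently for each cell, is *active* and has loss $|\langle h_c,a\rangle|$. The other copies have loss identically zero.

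There are at most $2T$ examples of the first kind and $7T$ of the second. We check that their contribution $C'$ to the correlation matrix satisfies $C'\preceq C$.

Since $m_s\beta_s^2/m\le10\kappa^2\mu_s$, the first kind contributes at most

$$20\kappa^2\sum_s\mu_s\big(e_se_s^\top+v_sv_s^\top\big).$$

The vector $v_s$ has $\deg(s)$ nonzero entries. By Cauchy–Schwarz, (8) and (6),

$$\sum_s\mu_sv_sv_s^\top\preceq\sum_sM\deg(s)\sum_j\omega_bo_{sj}\,e_je_j^\top\preceq4T\theta^2\sum_j\omega_b\nu_j\,e_je_j^\top\preceq1152\sum_j\lambda_je_je_j^\top .$$

Signals are even, the indices $j$ are odd, and $\mu_s\le\lambda_s$. So the first kind contributes at most $23040\kappa^2C$.

For the second kind, we have $m_c\le10K\omega_b$. This is clear in the uniform case. In the general case, (7) gives $m_c\le1+8T\omega_b/\bar p\le1+8K\omega_b$, and $1\le2K\omega_b$. The contribution of these examples is diagonal. By (7) and (6), its $j$th entry is

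$$\frac1m\sum_{c\sim j}m_c\xi_c^2\le100\kappa^2KT\theta^2\omega_b^2\nu_j\le14400\kappa^2\lambda_j .$$

Thus $C'\preceq37440\kappa^2C\preceq C$.

At least $T\ge n$ examples remain to be specified. Give them zero loss. Use an eigendecomposition of $C-C'$ to choose their inputs so that the correlation matrix is exactly $C$. The objective is now

$$L(W)=\epsilon_0\sum_sw_s\Big(\big|g_s^\top W(e_s+v_s)-1\big|+\sum_{c\sim s}z_c\,|\langle E_c,W\rangle|\Big).$$

It vanishes at $W^\star=\sum_sg_se_s^\top$, which has spectral norm one.

*Step 4: the loss inside the span.* Let $F$ be the set of cells whose active copy was visited. The output of a span method has the form

$$\hat W=\sum_s\alpha_s\,g_s(e_s+v_s)^\top+\sum_{c\in F}\alpha_c'E_c .$$

Put $y_c=\langle E_c,\hat W\rangle$. By (9), the two terms of $L(\hat W)$ belonging to signal $s$ are

$$\Delta_s=\Big|\alpha_s+\sum_{c\sim s}z_cy_c-1\Big|,\qquad \Gamma_s=\sum_{c\sim s}z_c|y_c| .$$

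The triangle inequality gives $1\le\Delta_s+\Gamma_s+|\alpha_s|$.

If $c\sim s$ and $c\notin F$, then $y_c=\alpha_sz_c$. Hence $\phi_s:=\sum_{c\sim s,\,c\notin F}z_c^2$ satisfies $\phi_s|\alpha_s|\le\Gamma_s$. Multiplying the preceding inequality by $\phi_s\le1$ gives $\phi_s\le\Delta_s+2\Gamma_s$. Therefore

$$L(\hat W)\ge\frac{\epsilon_0}2\sum_sw_s\phi_s=\frac{\epsilon_0}2\big(1-\pi(F)\big).\tag{10}$$

*Step 5: few active copies are found.* In the uniform case, $\Pr(c\in F)\le T/m=1/10$ for every cell.

In the general case, let $t_c$ be the number of distinct copies of cell $c$ that are visited. Condition on the method's random seed and on the active positions of all other cells. Suppose that, if every copy of $c$ returned the zero loss, the method would visit $l\le m_c$ distinct copies of $c$. The actual run agrees with this hypothetical run until it meets the active copy. So, conditionally,

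$$\Pr(c\in F)=\frac l{m_c},\qquad \mathbb Et_c\ge\sum_{u=1}^l\Big(1-\frac{u-1}{m_c}\Big)\ge\frac l2 .$$

Removing the conditioning gives $\Pr(c\in F)\le2\,\mathbb Et_c/m_c$. Since $m_c\ge4T\pi_c$ and $\sum_ct_c\le T$, we obtain $\mathbb E\,\pi(F)\le1/2$.

In both cases, (10) yields $\mathbb EL(\hat W)\ge\epsilon_0/4=\sqrt M/800$. ∎

**Proof (of Theorem 2).** The upper bounds are Lemma 1 and Theorem 1.

For the lower bounds, let $(\mathcal E,\theta)$ be either $(\mathcal E_{\rm unif},\theta_0)$ or $(\mathcal E_{\rm span},\theta_\star)$. Each odd eigenvalue after the first is at most the even one preceding it, so $\Phi(\theta)^2\le\theta^2+2M(\theta)$. Also, $\theta\le\theta_0\le\tau/\sqrt T$. Lemmas 4 and 5 now give

$$\frac\tau{\sqrt T}+\Phi(\theta)\le\frac{2\tau}{\sqrt T}+\sqrt{2M(\theta)}\le(18+800\sqrt2)\,\mathcal E\le1200\,\mathcal E.\tag{11}$$

This proves both lower bounds. ∎

**Proof (of Theorem 3).** Rescale so that $\tau=1$ and $\epsilon=N^{-1/2}$. Let $\vartheta=T^{-1/2}$ for uniform methods, and $\vartheta=\min\{T^{-1/2},\sqrt p/T\}$ for general ones. We show that the conditions

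$$T=\Omega(N),\qquad \vartheta=O\big((Nd)^{-1/2}\big)\tag{12}$$

are sufficient and necessary, with suitable universal constants in each direction. Solving them for $T$ gives the two formulas.

*Sufficiency.* Take $r=\min\{\operatorname{rank}C,\lceil9N\rceil\}$. Then $\sqrt{R_r}\le\epsilon/3$ by Lemma 1, and $\min\{r,p\}\le10d$. Moreover, $\theta_0\le T^{-1/2}$ and $\theta_n\le\sqrt p/T$. Lemma 1 in the uniform case, and Theorem 1 in the general case, bound the error by

$$\frac2{\sqrt T}+4\vartheta\sqrt{10d}+\frac\epsilon3 .$$

This is at most $\epsilon$ under (12).

*Necessity.* Let $c_0=1/1200$. A problem of smaller input dimension embeds in $\mathbb R^n$ by padding with zeros. Applying (11) in dimension one, with $C=(1)$, gives $T\ge c_0^2N$.

Let $D=\lfloor c_0^2d/5\rfloor$. If $D=0$, then $d=O(1)$ and (12) already follows.

Otherwise $D=\Theta(d)$ and $D\le\min\{n,p,T\}$. Take $C$ of dimension $D$, with one eigenvalue $1/4$ and all others $1/(4D^2)$. Then $\operatorname{tr}(C^{1/2})\le1$. We have $\theta_0\ge1/(2\sqrt T)$, and $\theta_k\ge\sqrt p/(2T)$ for $k\ge1$. By (11),

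$$\epsilon\ge\frac{c_0}2\min\{D^{-1/2},\ \vartheta\sqrt D\}.$$

The choice of $D$ ensures that $c_0/(2\sqrt D)>\epsilon$. Hence $\vartheta\le2\epsilon/(c_0\sqrt D)$, which proves (12).

Finally, the ratios of the two complexities to $N$ are of order $1+\min\{d,\sqrt{pd/N}\}$ and $d$. Both are largest at $N=\min\{n,p\}$, where they take the stated values. ∎

**Proof (of Theorem 4).** Vectorize matrices by rows. Put

$$S_t=\sum_{s\le t}\gamma_s\gamma_s^\top,\qquad H_t=(\delta I+S_t)^{1/2},\qquad z_t=\sum_{s\le t}\gamma_s,\qquad w_t=\operatorname{vec}(W_t).$$

The square root is operator monotone, so $H_t^{-1}\preceq H_{t-1}^{-1}$. Since $w_t=-\eta H_{t-1}^{-1}z_{t-1}$, it follows that

$$\frac\eta2z_t^\top H_t^{-1}z_t\le\frac\eta2z_{t-1}^\top H_{t-1}^{-1}z_{t-1}-\langle\gamma_t,w_t\rangle+\frac\eta2\gamma_t^\top H_{t-1}^{-1}\gamma_t .$$

Sum over $t$ and use $-\langle z_T,u\rangle\le\frac\eta2z_T^\top H_T^{-1}z_T+\frac1{2\eta}u^\top H_Tu$. For every $u$, we obtain

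$$\sum_t\langle\gamma_t,w_t-u\rangle\le\frac{u^\top H_Tu}{2\eta}+\frac\eta2\sum_t\gamma_t^\top H_{t-1}^{-1}\gamma_t .\tag{13}$$

*The gradient term.* Let $B=\tau\,I_p\otimes C^{1/2}$, so that $\operatorname{tr}B=p\tau^2$. Lemma 2 gives $\gamma_t^\top B^{-1}\gamma_t\le1$, or equivalently $\gamma_t\gamma_t^\top\preceq B$. Hence

$$\sum_t\gamma_t^\top(H_{t-1}^{-1}-H_t^{-1})\gamma_t\le\sum_t\operatorname{tr}\big(B(H_{t-1}^{-1}-H_t^{-1})\big)\le\frac{p\tau^2}{\sqrt\delta}=\tau\sqrt{pT}.$$

Concavity of $X\mapsto\operatorname{tr}X^{1/2}$, followed by Cauchy–Schwarz, gives

$$\sum_t\gamma_t^\top H_t^{-1}\gamma_t\le2(\operatorname{tr}H_T-\operatorname{tr}H_0)\le2\operatorname{tr}S_T^{1/2}\le2\sqrt{\operatorname{tr}(B)\operatorname{tr}(B^{-1}S_T)}\le2\tau\sqrt{pT}.$$

The last sum in (13) is therefore at most $3\tau\sqrt{pT}$.

*The comparator term.* We have $\gamma_t\gamma_t^\top\preceq I_p\otimes\tilde x_{i_t}\tilde x_{i_t}^\top$, so $\mathbb ES_T\preceq2T\,I_p\otimes C$. Operator concavity and monotonicity of the square root give

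$$\mathbb EH_T\preceq\sqrt\delta\,I+\sqrt{2T}\,I_p\otimes C^{1/2}.$$

Take $r=\min\{n,\lfloor T/\sqrt p\rfloor\}$ and $u=\operatorname{vec}(W^\star P_r)$. By Lemma 1,

$$\mathbb E[u^\top H_Tu]\le\sqrt\delta\,r+\sqrt{2T}\,\tau\le(1+\sqrt2)\,\tau\sqrt T,\qquad \sqrt{R_r}\le\frac{p^{1/4}\tau}{\sqrt T}.$$

Substituting into (13) and (4), and adding the truncation error, we conclude that

$$\mathbb E[L(\bar W)-L(W^\star)]\le\Big(\frac{1+\sqrt2}2+\frac32+1\Big)\frac{p^{1/4}\tau}{\sqrt T}\le\frac{4p^{1/4}\tau}{\sqrt T}.\qquad∎$$
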